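# ON THE LOCAL SUPER-LINEAR CONVERGENCE OF A REGULARIZED STRUCTURE-EXPLOITING PSB METHOD

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** This paper gives a short, self-contained proof of the theorem of Kuess and Walther that the regularized structure-exploiting Powell-Symmetric-Broyden (RSE-PSB) method converges locally Q-super-linearly in Hilbert spaces. We keep their conditions on the regularization parameters and start from a self-adjoint operator close to an invertible Hessian. The initial error in the second-order term need only be compact instead of Hilbert–Schmidt, and no Lipschitz condition in the Hilbert–Schmidt norm is required. The key step applies the Pythagorean theorem to a product of projections. One constant in the original explicit radii is corrected, since an example shows that these radii do not give the contraction factor derived from them. We cover the original radii when that factor is at most $1/5$, and in general after dividing them by $2$ and $3$.

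2020 *Mathematics Subject Classification.* 49M15, 90C53, 65J15.
*Key words and phrases.* Quasi-Newton methods, PSB update, super-linear convergence, compact operators, products of projections.

## 1. INTRODUCTION

A non-linear inverse problem $F(x)=y^\delta$ between Hilbert spaces is commonly treated by minimizing

$$J(x):=\tfrac12\|F(x)-y^\delta\|^2. \tag{1.1}$$

The Hessian of this functional splits as $J''=C+Z$, where

$$C(x):=F'(x)^*F'(x),\qquad Z(x):=(F''(x)(\cdot))^*(F(x)-y^\delta). \tag{1.2}$$

The Levenberg–Marquardt method replaces $Z$ by a positive multiple of the identity. The RSE-PSB method of Kuess and Walther [8] keeps this regularization and adds a secant approximation $A_k$ of $Z$. Their main result, Theorem 3.8 together with Theorem 3.7 in [8], states that the method is well-defined and Q-super-linearly convergent near a minimizer $x^*$, with uniformly bounded iteration operators and inverses. Its central hypothesis is that $A_0-Z(x^*)$ is a Hilbert–Schmidt operator. Our purpose is to prove this result by simpler means.

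**Related Work.** In finite dimensions, local super-linear convergence of the PSB method is due to Broyden, Dennis and Moré [2], and structured updates were analyzed in [4]. We use three classical ideas from this theory: the bounded deterioration induction, the description of the PSB error by an orthogonal projection, and the Dennis–Moré criterion [3]. For the structured PSB update in Hilbert spaces, see Laumen [10].

Broyden's method in Hilbert spaces was studied by Sachs [11], and Griewank [6] proved its super-linear convergence for a compact initial error. Thus the insight that compactness suffices is not new. The closest earlier argument known to us is the simplified proof of Griewank's theorem by Kelley and Sachs [7]. It concerns Broyden's update, whose error is projected from one side only, and it passes from a weak Dennis–Moré condition to the strong one through collective compactness of the whole family of errors.

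The proof in [8] instead follows [1]. It uses the least-change property of the PSB update [13], firm non-expansiveness of projections in the Hilbert–Schmidt norm, averaged second derivatives of $F$, a second deterioration estimate in that norm, and the Dennis–Moré theorem of [5].

Finally, the vectors $Q_k^*u_k$ in our Lemma 2.2 form the auxiliary sequence of the Kaczmarz algorithm. The telescoping identity that we use for them is known from that theory, see Kwapień and Mycielski [9] and Szwarc [12].

**Contribution.** We derive both linear and super-linear convergence from one recursion for the error $G_k$ of the Hessian approximation,

$$G_{k+1}=P_kG_kP_k+R_k.$$

Here $P_k$ projects onto the orthogonal complement of the $k$-th step, and $R_k$ is of the order of the error in the iterates. The simplification consists in unrolling this recursion. Up to an arbitrarily small remainder, $G_k$ is then *one fixed* compact operator between a product of projections and its adjoint. The adjoint sends the normalized steps to a weakly null sequence, and the compact operator turns this into norm convergence. No Hilbert–Schmidt norm, variational characterization or collective compactness is needed. None of the cited results is used without proof.

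The resulting theorem has weaker smoothness and compactness hypotheses than Theorem 3.8 in [8], and the same conclusions. Its numerical radii differ for the following reason. The proof in [8] applies a bound that is assumed for the initial inverse to all later inverses. We use the bound that is actually available, and we show by an example that the contraction estimate of [8] fails without a correction.

**Structure of the paper.** Section 2 contains two general facts on Newton-type methods. Section 3 derives the error recursion and completes the proof of the main theorem. Section 4, which that proof does not need, compares our radii with those of [8]. Section 5 concludes.

## 2. NEWTON-TYPE METHODS AND PRODUCTS OF PROJECTIONS

Throughout, $X$ is a real Hilbert space, $U\subseteq X$ is open and convex, and $L(X)$ carries the operator norm. We write $(v\otimes w)z:=\langle w,z\rangle v$. In this section, $J\in C^2(U,\mathbb R)$ is any functional whose Hessian is Lipschitz continuous with constant $L$, and $x^*\in U$ satisfies $J'(x^*)=0$. Consider the iteration

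$$B_ks_k=-J'(x_k),\qquad x_{k+1}=x_k+s_k, \tag{2.1}$$

with $B_k\in L(X)$. It stops if $s_k=0$. Set

$$H:=J''(x^*),\quad G_k:=B_k-H,\quad e_k:=x_k-x^*,\quad \mu_k:=\max\{\|e_k\|,\|e_{k+1}\|\}.$$

Integrating $J''-H$ along a segment gives, for $x,\tilde x\in U$,

$$\|J'(\tilde x)-J'(x)-H(\tilde x-x)\|\le \tfrac L2\big(\|x-x^*\|+\|\tilde x-x^*\|\big)\|\tilde x-x\|. \tag{2.2}$$

By (2.1), both $B_ke_{k+1}-G_ke_k$ and $He_{k+1}+G_ks_k$ equal $He_k-J'(x_k)$. Hence

$$\|B_ke_{k+1}-G_ke_k\|=\|He_{k+1}+G_ks_k\|\le\tfrac L2\|e_k\|^2. \tag{2.3}$$

The first form yields linear convergence by the induction of [2]. The second form will yield super-linear convergence.

**Theorem 2.1** (Local Q-linear convergence)**.** *Let $a,b,c,\xi>0$, $\nu\in(0,1)$ and $r:=a+c\xi/(1-\nu)$. Suppose that $U$ contains the closed ball of radius $\xi$ about $x^*$, that $B_0$ is boundedly invertible, and that*

$$\|e_0\|\le\xi,\qquad \|G_0\|\le a,\qquad \|B_0^{-1}\|\le b, \tag{2.4}$$

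$$b(a+r)<1,\qquad \beta\big(\tfrac12L\xi+r\big)\le\nu,\quad\text{where }\beta:=\frac{b}{1-b(a+r)}. \tag{2.5}$$

*Suppose further that $\|G_{k+1}\|\le\|G_k\|+c\mu_k$ after every non-zero step with $x_k,x_{k+1}\in U$. Then $H$ is boundedly invertible, the iteration is well-defined, and for all $k$*

$$\|e_{k+1}\|\le\nu\|e_k\|,\qquad \|B_k\|\le\|H\|+r,\qquad \|B_k^{-1}\|\le\beta. \tag{2.6}$$

*Proof.* Every operator within distance $r$ of $H$ lies within distance $a+r<1/b$ of $B_0$. By the Neumann series, it has an inverse of norm at most $\beta$. Now assume that

$$\|e_k\|\le\nu^k\xi,\qquad \|G_k\|\le a+c\xi\sum_{j=0}^{k-1}\nu^j, \tag{2.7}$$

which is true for $k=0$. Then $\|G_k\|\le r$, so $x_{k+1}$ is defined, and (2.3) gives

$$\|e_{k+1}\|\le\|B_k^{-1}\|\big(\tfrac12L\xi+r\big)\|e_k\|\le\nu\|e_k\|. \tag{2.8}$$

Thus $x_{k+1}\in U$ and $\mu_k\le\nu^k\xi$, which gives (2.7) for $k+1$. □

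By (2.8), the iteration can stop only at $x^*$. As usual, we count this case as super-linear convergence. The next lemma is the core of the paper.

**Lemma 2.2** (Products of projections)**.** *Let $u_k\in X$ be unit vectors and $P_k:=I-u_k\otimes u_k$. Let $G_k,R_k\in L(X)$ satisfy*

$$G_{k+1}=P_kG_kP_k+R_k,\qquad \sum_k\|R_k\|<\infty.$$

*If there are compact operators $K_k$ with $\|G_k-K_k\|\to0$, then $\|G_ku_k\|\to0$.*

*Proof.* Fix $m$, and put $Q_m:=I$ and $Q_{k+1}:=P_kQ_k$ for $k\ge m$. Since $\|P_k\|\le1$, induction on $k\ge m$ gives

$$\|G_k-Q_kK_mQ_k^*\|\le\|G_m-K_m\|+\sum_{j=m}^{k-1}\|R_j\|.$$

For each $v\in X$, the Pythagorean theorem gives

$$\langle Q_k^*u_k,v\rangle^2=\|Q_kv\|^2-\|Q_{k+1}v\|^2.$$

The right-hand side telescopes, so $Q_k^*u_k$ tends weakly to zero. As $K_m$ is compact, $\|K_mQ_k^*u_k\|\to0$. Together with $\|Q_k\|\le 1$, this shows

$$\limsup_{k\to\infty}\|G_ku_k\|\le\|G_m-K_m\|+\sum_{j\ge m}\|R_j\|.$$

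Let $m\to\infty$. □

## 3. CONVERGENCE OF THE REGULARIZED STRUCTURE-EXPLOITING PSB METHOD

Let $Y$ be a real Hilbert space, $y^\delta\in Y$ and $F\in C^2(U,Y)$. Define $J$, $C$ and $Z$ by (1.1) and (1.2), and let $x^*\in U$ be a stationary point of $J$, for instance a minimizer. The RSE-PSB method is the iteration (2.1) with

$$B_k:=C(x_k)+A_k+\alpha_kI,\qquad \alpha_k>0. \tag{3.1}$$

It starts from a self-adjoint $A_0\in L(X)$. With

$$u_k:=\frac{s_k}{\|s_k\|},\qquad y_k:=\big(F'(x_{k+1})-F'(x_k)\big)^*\big(F(x_{k+1})-y^\delta\big),\qquad w_k:=\frac{y_k-A_ks_k}{\|s_k\|},$$

the update reads

$$A_{k+1}:=A_k+w_k\otimes u_k+u_k\otimes w_k-\langle w_k,u_k\rangle\,u_k\otimes u_k. \tag{3.2}$$

The correction is self-adjoint and has finite rank. With $P_k:=I-u_k\otimes u_k$, formula (3.2) also gives

$$A_{k+1}s_k=y_k,\qquad P_kA_{k+1}P_k=P_kA_kP_k. \tag{3.3}$$

We use nothing else about the update. Denote the Taylor remainder of $F$ by

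$$d_k:=F(x_{k+1})-F(x_k)-F'(x_k)s_k.$$

**Assumptions 3.1.**

**A1** The maps $J''$ and $C$ are Lipschitz continuous on $U$ with constants $L$ and $L_C$.

**A2** There are $\hat c,\tilde c>0$ such that, for every non-zero step with $x_k,x_{k+1}\in U$,

$$|\alpha_{k+1}-\alpha_k|\le\hat c\mu_k,\qquad \|\alpha_{k+1}s_k-F'(x_k)^*d_k\|\le\tilde c\mu_k\|s_k\|.$$

Assumption A1 is part of Assumptions 3.3 in [8]. Assumption A2 follows from condition (3.24) there, which writes $d_k=E_ks_k$ and imposes the second bound on the operator $\alpha_{k+1}I-F'(x_k)^*E_k$. As in Theorem 3.7 of [8], we set

$$c:=2L_C+2L+\hat c+2\tilde c. \tag{3.4}$$

**Lemma 3.2** (Error recursion for the RSE-PSB method)**.** *Under Assumptions 3.1, every non-zero step with $x_k,x_{k+1}\in U$ satisfies*

$$G_{k+1}=P_kG_kP_k+R_k\qquad\text{with}\qquad\|R_k\|\le c\mu_k.$$

*Proof.* Consider the self-adjoint operator $T:=C(x_k)+A_{k+1}+\alpha_{k+1}I-H$. By (3.1) and (3.3),

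$$G_{k+1}-P_kG_kP_k=\big(C(x_{k+1})-C(x_k)\big)+(\alpha_{k+1}-\alpha_k)P_k+(T-P_kTP_k).$$

The first two terms have norms at most $2L_C\mu_k$ and $\hat c\mu_k$. The third equals $(Tu_k)\otimes u_k+u_k\otimes(P_kTu_k)$, so its norm is at most $2\|Tu_k\|$. From $J'(x)=F'(x)^*(F(x)-y^\delta)$ we get

$$J'(x_{k+1})-J'(x_k)=y_k+C(x_k)s_k+F'(x_k)^*d_k.$$

Since $A_{k+1}s_k=y_k$, it follows that

$$Ts_k=\big(J'(x_{k+1})-J'(x_k)-Hs_k\big)+\big(\alpha_{k+1}s_k-F'(x_k)^*d_k\big).$$

Now (2.2) and A2 give $\|Tu_k\|\le(L+\tilde c)\mu_k$. □

**Theorem 3.3** (Local Q-super-linear convergence of the RSE-PSB method)**.** *Let Assumptions 3.1 hold and let $A_0$ be self-adjoint. Let $a,b,\xi>0$ and $\nu\in(0,1)$ satisfy (2.4) and (2.5) with $c$ from (3.4), and let $U$ contain the closed ball of radius $\xi$ about $x^*$.*

*(i) The RSE-PSB method is well-defined, $\|e_{k+1}\|\le\nu\|e_k\|$ for all $k$, and the sequences $\{\|B_k\|\}$ and $\{\|B_k^{-1}\|\}$ are bounded.*

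*(ii) If $A_0-Z(x^*)$ is compact, in particular if it is Hilbert–Schmidt, then $x_k$ converges Q-super-linearly to $x^*$.*

*Proof.* Lemma 3.2 gives $\|G_{k+1}\|\le\|G_k\|+c\mu_k$. Theorem 2.1 therefore proves (i) and shows that $H$ is boundedly invertible.

For (ii), assume that the method does not stop. By (i), $\sum_k\|R_k\|\le c\sum_k\mu_k<\infty$. Each $K_k:=A_k-Z(x^*)$ is compact, because it differs from $K_0$ by an operator of finite rank. Continuity of $F'$ at $x^*$ gives $\|d_k\|/\|s_k\|\to0$, so A2 implies $\alpha_k\to0$. Hence

$$\|G_k-K_k\|=\|C(x_k)-C(x^*)+\alpha_kI\|\to0.$$

By Lemma 2.2, $\eta_k:=\|H^{-1}\|\big(\|G_ku_k\|+\tfrac L2\|e_k\|\big)$ tends to zero. The second form of (2.3) gives

$$\|e_{k+1}\|\le\eta_k\big(\|e_k\|+\|e_{k+1}\|\big),$$

and thus $\|e_{k+1}\|/\|e_k\|\to0$. □

**Remark 3.4.** The proof of (ii) uses the radii only to know that $H$ is boundedly invertible and that $\sum_k\|e_k\|<\infty$. It applies to every run in $U$ with these two properties. In particular, the passage from linear to super-linear convergence, which is what Theorem 3.8 adds to Theorem 3.7 in [8], holds for the original radii without any change.

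**Remark 3.5.** Self-adjointness of $A_0$ and the inclusion of the ball in $U$ are implicit in [8]. We have not used the Lipschitz conditions on $F$, $F'$ and $F''$ imposed there, nor the uniform bound on $F'$.

We have also dropped the standing assumption of [8] that $J''(x)$ is compact. The initial conditions of [8] make $H$ invertible as well, so that assumption would force $\dim X<\infty$. Theorem 3.3 does apply in infinite dimensions. For instance, take $F(x)=x$ on $\ell^2$, $y^\delta=0$, $\alpha_k=\|x_k\|$, a small $x_0$, and any small compact self-adjoint $A_0$.

## 4. THE RADII OF CONVERGENCE

For given $b$ and $\nu$, condition (2.5) holds for all sufficiently small $a$ and $\xi$. The radii in Lemmas 2.2 and 2.3 of [8] are chosen to satisfy instead

$$b(a+r)<1,\qquad b\big(\tfrac12L\xi+r\big)<\nu. \tag{4.1}$$

Here $b$ takes the place of $\beta$. The reason is that estimate (2.14) in [8] uses $\|B_k^{-1}\|\le b$ for every $k$, although only $\|B_k^{-1}\|\le\beta$ is proved there. We first record what follows from (4.1).

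**Corollary 4.1** (Comparison with the original radii)**.** *Let the hypotheses of Theorem 3.3 hold with (4.1) in place of (2.5). Then its conclusions remain true in each of the following cases.*

*(a) The number $b$ bounds the norms of all inverses $B_k^{-1}$ that occur, as the proof in [8] presumes.*

*(b) The initial errors satisfy $\|e_0\|\le\xi/2$ and $\|G_0\|\le a/3$.*

*(c) One has $\nu\le1/5$. In this case the contraction factor in (i) is replaced by $1/2$.*

*Proof.* The second inequality in (2.5) is used only in (2.8). In case (a), that estimate follows directly from (4.1).

Clearing the denominator shows that (2.5) is equivalent to

$$b\Big(\tfrac12L\xi+(1+2\nu)a+\frac{1+\nu}{1-\nu}\,c\xi\Big)\le\nu. \tag{4.2}$$

Since $1+2\nu<3$ and $1+\nu<2$, condition (4.1) implies (4.2) for the pair $(a/3,\xi/2)$. This proves (b).

In case (c), dividing the second inequality in (4.1) by $\nu$ gives $b\big(\tfrac52L\xi+5a+\tfrac{25}4c\xi\big)<1$. Hence $b(L\xi+4a+6c\xi)\le1$, which is (4.2) with $1/2$ in place of $\nu$. □

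The estimate $\|e_{k+1}\|\le\nu\|e_k\|$ is derived from (4.1) in [8] and is used in the proof of Theorem 3.8 there. It can fail even for linear $F$.

**Example 4.2** (Condition (4.1) does not give the factor $\nu$)**.** Let $U=X=Y=\mathbb R\times\mathbb R^2$, $\theta=0.495$, $t=7/25$, $q=24/25$ and $\Lambda\ge2$. Put

$$S:=\begin{pmatrix}-t&q\\ q&t\end{pmatrix},\qquad H:=\operatorname{diag}(1-\theta,\Lambda I),\qquad A_0:=\theta\operatorname{diag}(1,S),\qquad W:=\theta(\Lambda I+\theta S)^{-1}S.$$

The eigenvalues of $S$ are $\pm1$, so $W$ and $W-\theta I$ are invertible. Define $p\in\mathbb R^2$ by $W(W-\theta I)p=(\theta^2,0)$. For $\tau>0$, take

$$F(x)=H^{1/2}x,\qquad y^\delta=0,\qquad x^*=0,\qquad x_0=(1,\tau p),\qquad \alpha_k=\tau\|x_k\|.$$

Then $y_k=d_k=0$. Assumptions 3.1, and also the assumptions of [8], hold with $L=L_C=\hat c=\tilde c=\tau$. For fixed $\Lambda$ and small $\tau$, conditions (2.4) and (4.1) hold with $b=1$, $a=0.499$, $\xi=2$ and $\nu=1/2$. The iteration is

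$$x_{k+1}=B_k^{-1}(A_k+\alpha_kI)x_k,\qquad A_{k+1}=P_kA_kP_k,$$

where $B_k\ge(1-2\theta)I$.

First let $\tau\to0$. Then $x_1=(\theta+O(\tau),\,\tau Wp+O(\tau^2))$ and $P_0=\operatorname{diag}(0,I)+O(\tau)$. The map $P_0$ is constant on the line through $x_0$ and $x_1$. Evaluating it where this line meets $\{0\}\times\mathbb R^2$ gives

$$P_0x_1=\frac{\tau}{1-\theta}\big(0,(W-\theta I)p\big)+O(\tau^2).$$

Since $\alpha_1x_1=\tau\theta^2(1,0,0)+O(\tau^2)$ and $B_1=\operatorname{diag}(1-\theta,\Lambda I+\theta S)+O(\tau)$, the choice of $p$ yields

$$x_2=\sigma(1,1,0)+O(\tau^2),\qquad \sigma:=\frac{\tau\theta^2}{1-\theta}.$$

Consequently $P_1\to\operatorname{diag}(0,I)$, $A_2\to\theta\operatorname{diag}(0,S)$ and $x_3/\sigma\to(0,W(1,0)^T)$.

In these limits, now let $\Lambda\to\infty$. Then $\Lambda W\to\theta S$, so $x_3/\|x_3\|\to(0,-t,q)$ and $u_2\to-(1,1,0)/\sqrt2$. The first row of $A_3=P_2A_2P_2$ tends to $\theta(-t/4,\,t/4,\,-q/2)$, and

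$$B_3^{-1}\to\operatorname{diag}\big((1-\theta-\theta t/4)^{-1},0,0\big).$$

Therefore

$$\lim_{\Lambda\to\infty}\lim_{\tau\to0}\frac{\|e_4\|}{\|e_3\|}=\frac{\theta(2-t^2)}{4-(4+t)\theta}=\frac{0.951192}{1.8814}>\frac12=\nu.$$

**Remark 4.3.** The example refutes the contraction estimate, but it does not exhibit divergence. We do not decide whether (4.1) alone forces convergence outside the cases of Corollary 4.1. The argument in [8] does not decide this either, since it rests on that estimate.

## 5. CONCLUSION

Under Assumptions 3.1, the local theory of the RSE-PSB method follows from the recursion $G_{k+1}=P_kG_kP_k+R_k$. Taking norms gives Q-linear convergence within the corrected radii (2.5). If the initial error in the second-order term is compact, unrolling the recursion gives Q-super-linear convergence. This second step needs only the Pythagorean theorem and the fact that a compact operator maps weakly null sequences to null sequences.
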